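\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\hW}{\widehat{\mathbf{W}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{On the optimal amount of label smoothing and the minimax rate for multi-class logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label smoothing guarantees that the maximum likelihood estimate for multi-class logistic regression exists. We ask how accurate this estimate is, and whether any other choice of weights does better. With $C$ classes, $N$ samples, $D$ Gaussian features and no bound on the true weights, we show that the minimax excess cross-entropy is $(D/N)^{2^{2-C}}$ up to logarithmic factors. The parametric rate is therefore available for two classes only, and each further class halves the exponent even though the model is correct. For arbitrary labels and $C\ge3$ the rate is $(D/N+N^{-1/2})^{2^{2-C}}$. Both rates are attained, for all centered log-concave features, by smoothing the labels at two levels $\varepsilon$ and $\varepsilon^2$. Gradient descent finds the estimate in polynomially many steps.
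\end{abstract}

\section{Introduction}

The maximum likelihood estimate (MLE) in logistic regression does not exist when the classes can be separated. This was shown by \citet{silvapulle} for two classes and by \citet{albert} for several, and \citet{candes} found the sample size at which separation occurs for two classes and Gaussian features. \citet{nwaigwe} proved that the difficulty disappears, for every dataset, once each sample gives positive probability to each class.

This device is called \emph{label smoothing} in machine learning \citep{szegedy}. Statisticians know it as the addition of pseudo-observations, and with $D$ features and $N$ samples they have recommended a level of about $D/N$ \citep{clogg,rigon}. Its high-dimensional asymptotics for two classes are given by \citet{sterzinger}, and its implicit bias is studied by \citet{beck}. An estimate that always exists is useful only if it is accurate, in particular where the ordinary MLE fails. Since failure is caused by large true weights, one would like a guarantee that does not depend on their size.

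The available finite-sample guarantees for the cross-entropy do depend on it. Those of \citet{ostrovskii} require a sample size governed by the Hessian at the true weights. For two classes and Gaussian features, \citet{chardon} proved that the MLE has excess cross-entropy of order $D/N$ once $N\gtrsim BD$, where $B\ge1$ is the norm of the true weights, and that this condition is needed for existence. \citet{hsu} cover all $B$, but estimate only the direction of the weights. Predictors which leave the logistic model can make the dependence on $B$ logarithmic \citep{foster}. \citet{hazan} showed that predictors inside the model cannot, using specially constructed discrete features. To our knowledge, the best accuracy of an estimated weight matrix has not been determined for three or more classes, even when the features are Gaussian and the model is correct.

We determine it in this work, and show that label smoothing achieves it. For $C$ classes, up to logarithms and constants depending on $C$, the minimax excess cross-entropy is
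\[
\Big(\frac DN\Big)^{2^{2-C}}\ \text{if the model is correct,}\qquad
\Big(\frac DN+\frac1{\sqrt N}\Big)^{2^{2-C}}\ \text{for arbitrary labels and }C\ge3
\]
(Theorem~\ref{thm:minimax}). In a correct model, accuracy $b$ thus takes about $D/b$ samples with two classes, $D/b^2$ with three and $D/b^4$ with four, whatever estimate of the weights is used. The optimal estimate smooths at level $\varepsilon$ among all classes but one, and at level $\varepsilon^2$ among all classes. For two classes this is ordinary smoothing at a level near $(D/N)^2$, whereas the customary level $D/N$ has worst-case error at least of order $\sqrt{D/N}$. For arbitrary labels, $C\ge3$ and bounded $D$, ordinary smoothing at about the customary level is already optimal.

An informal example explains the exponent. Let one class occupy a half-space, and let two more divide the other half along a perpendicular hyperplane. To reach loss $b$, the fitted boundary between the last two classes needs steepness $1/b$. This bends the fitted boundary of the first class, and the bend is harmless only if that boundary has steepness $1/b^3$. So steep a boundary must be placed to within an angle $b^2$, while the data locate it only to within $D/N$.

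Several ingredients have precedents. \citet{daniely} showed that trees of linear classifiers can be approximated by multi-class linear classifiers. Exponents that halve with each level of nesting are familiar from error bounds in conic optimization \citep{sturm}, and our deterministic Lemmas~\ref{lem:shrink} and~\ref{lem:list} are of this kind. Our treatment of likelihood ratios follows \citet{zhang}, and the limit $D/N$ on locating a hyperplane goes back to \citet{long}. The main new step is statistical: the steepest boundary is estimated at the cost $(D/N)^2$ per unit of steepness, rather than $D/N$ (Lemmas~\ref{lem:key} and~\ref{lem:split}). We do not try to optimize the logarithms or the constants. As in \citet{nwaigwe}, the model has no intercept.

\section{Notation and setup}\label{sec:setup}

Let $C,D\ge2$, and let $(\x^{(n)},y^{(n)})$, $n\le N$, be independent copies of a pair $(\x,y)\in\mathbb R^D\times\{1,\dots,C\}$. We write $P_N$ for the average over the sample and $|\cdot|$ for the Euclidean norm. For a $C\times D$ matrix $\W$ with rows $\w_j$, put
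\[
\ell_\W(\x,y)=-\log\sigma^{(y)}(\W\x),\qquad R(\W)=\E\,\ell_\W,\qquad \cE(\W)=R(\W)-\inf R,
\]
where $\sigma^{(j)}(\vec z)=e^{z_j}/\sum_ke^{z_k}$ is the softmax. Only differences of rows matter, so we identify $\W$ with its projection on the space $Z$ of matrices whose rows sum to zero. The model is \emph{correct} if $P(y=j\mid\x)=\sigma^{(j)}(\W_*\x)$ for some $\W_*$.

We assume that every two-dimensional orthogonal projection of $\x$ has a density $f$ with
\begin{equation}\label{eq:design}
\kappa^{-1}1\{|\vec z|\le\kappa^{-1}\}\le f(\vec z)\le\kappa e^{-|\vec z|/\kappa}.
\end{equation}
Every isotropic log-concave law satisfies this with an absolute constant $\kappa$ \citep{lovasz,klivans}. Our estimates commute with invertible linear changes of $\x$. The bounds on $\cE$ therefore apply to every centered log-concave law with nonsingular covariance, and the covariance need not be known.

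The letters $K$ and $c$ denote positive constants which depend only on $C$ and $\kappa$ and may change between occurrences. Given a smoothing parameter $\varepsilon$, we put
\[
\beta=2^{2-C},\qquad \eta=\varepsilon^\beta,\qquad \lambda=\log(1/\varepsilon).
\]
Unless another range is stated, $0<\varepsilon\le\varepsilon_0$ for a sufficiently small constant $\varepsilon_0=\varepsilon_0(C,\kappa)$. The confidence parameter is $\tau\ge1$.

For a target matrix $\vec T$ whose columns $\vec t^{(n)}$ are probability vectors, let
\[
L(\W;\vec T)=\frac1N\sum_{n=1}^N\sum_{j=1}^Ct^{(n)}_j\ell_\W(\x^{(n)},j).
\]
If $\vec T$ is positive and the samples span $\mathbb R^D$, then $L$ has a unique minimum on $Z$ \citep[Theorem 3.1]{nwaigwe}.

\begin{definition}[Smoothed estimates]\label{def:estimates}
Let $\vec e_j$ be the standard basis of $\mathbb R^C$ and $\vec 1$ the vector of ones. Let $\vec q_i(y)$ be $\vec e_i$ if $y=i$, and the uniform distribution on the classes other than $i$ if $y\ne i$. Define positive target matrices $\vec T_0,\dots,\vec T_C$ by giving a sample with label $y$ the column
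\[
(1-\varepsilon^2)\vec e_y+\frac{\varepsilon^2}C\vec 1\quad\text{in }\vec T_0,\qquad
(1-\varepsilon-\varepsilon^2)\vec e_y+\varepsilon\,\vec q_i(y)+\frac{\varepsilon^2}C\vec 1\quad\text{in }\vec T_i,\ i\ge1.
\]
A \emph{uniform estimate} minimizes $L(\W;\vec T_0)$ over $Z$. A \emph{two-level estimate} minimizes $\min_{i\ge1}L(\W;\vec T_i)$ over $Z$. In both cases we allow an error $\varepsilon$ in the minimum value.
\end{definition}

The two estimates coincide when $C=2$. To measure the size of the weights we use
\[
\norm\W=\max_{j,k}|\w_j-\w_k|,\qquad \norm\W_i=\max_{j,k\ne i}|\w_j-\w_k|,\qquad \rho(\W)=\min_i\norm\W_i.
\]
Likewise $S_\W=\max_{j,k}|(\w_j-\w_k)\cdot\x|$, and $S_{\W,i}$ is the same maximum over $j,k\neq i$. We write $\psi(z)=\log(1+e^z)$. A random variable $\xi$ \emph{has scale} $M$ if $\E\exp(|\xi|/KM)\le2$. The following facts are used throughout.
\begin{enumerate}
\item By \eqref{eq:design}, $S_\W$ has scale $\norm\W$ and $S_{\W,i}$ has scale $\norm\W_i$. If $\xi$ has scale $M$, then for $k=1,2$ and every event $F$,
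\begin{equation}\label{eq:trunc}
P(|\xi|>KM\lambda)\le\varepsilon^{20},\qquad \E\big[|\xi|^k1_F\big]\le KM^kP(F)^{1/2}.
\end{equation}
\item We have $0\le\ell_\W\le\log C+S_\W$ and $|\ell_\W-\ell_{\vec V}|\le S_{\W-\vec V}$.
\item For a fixed class $i$, let $\zeta_{\vec v}=(-\vec v\cdot\x)_+$ if $y=i$, and $\zeta_{\vec v}=(\vec v\cdot\x)_+$ otherwise. Since $\ell_\W$ is within $\log C$ of $\max_k(\w_k-\w_y)\cdot\x$,
\begin{equation}\label{eq:zeta}
|\ell_\W-\zeta_{\vec v}|\le S_{\W,i}+\log C\qquad\text{for }\vec v=\w_i-\w_j,\ j\ne i.
\end{equation}
\item Smoothing acts as the penalty
\[
J(\W)=\delta\rho(\W)+\varepsilon^2\norm\W,
\]
where $\delta=\varepsilon$ for a two-level estimate and $\delta=\varepsilon^2$ for a uniform one. More precisely, let $N\ge K(D+\tau)$. By Lemma~\ref{lem:basic} (appendix), with probability at least $1-e^{-\tau}$ the estimate $\hW$ and all $\W$ satisfy
\begin{gather}
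c\norm\W\le P_NS_\W\le K\norm\W,\qquad \norm\hW\le K_0/\varepsilon^2,\label{eq:apriori}\\
P_N\ell_{\hW}+cJ(\hW)\le P_N\ell_\W+KJ(\W)+K\varepsilon.\label{eq:basic}
\end{gather}
\item The ball $\mathcal B=\{\W\in Z:\norm\W\le K_0/\varepsilon^2\}$ contains an $\varepsilon$-net $\mathcal N$ with $\log|\mathcal N|\le KD\lambda$. When \eqref{eq:apriori} holds, passing to the nearest point of $\mathcal N$ changes each of $P_N\ell_\W$, $R(\W)$ and $J(\W)$ by at most $K\varepsilon$.
\end{enumerate}

We have two tasks. The first is to prove that $\cE(\hW)\le K\eta$ with $\varepsilon$ as small as possible (Sections~\ref{sec:approx} to~\ref{sec:arbitrary}). The second is to prove that no estimate does better (Section~\ref{sec:lower}).

\section{Approximation by weights of moderate size}\label{sec:approx}

We first show that any weights can be shrunk until their penalty is of order $\eta$, with little increase of the loss for any label. Multiplying $\W$ by a scalar is not enough, since the differences of its rows may be of very different sizes.

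\begin{lemma}\label{lem:shrink}
For every $\W$ and every $0<\varepsilon\le1$ there is a $\W'$ with
\[
\E\max_j\big(\ell_{\W'}(\x,j)-\ell_\W(\x,j)\big)_+\le K\eta,\qquad \rho(\W')\le K\eta/\varepsilon,\qquad\norm{\W'}\le K\eta/\varepsilon^2.
\]
Moreover, either $\W'=\W$, or $\norm{\W'-\mu\W}\le K\eta/\varepsilon$ for some $0<\mu\le1/2$.
\end{lemma}

\begin{proof}
Put $s_h=\eta^{1-2^h}$, so that $s_{h-1}^2/s_h=\eta$, $s_{C-2}=\eta/\varepsilon$ and $s_{C-1}=\eta/\varepsilon^2$.

Start from the singletons $\{1\},\dots,\{C\}$ and repeatedly merge two clusters, choosing a closest pair of rows that lie in different clusters. Each merge creates a cluster $A$ and an edge joining that pair, of length $d_A$. These $C-1$ edges form a spanning tree, and $d_B\le d_A$ for $B\subseteq A$. If $A$ is the smallest cluster containing $j\neq k$, then $|\w_j-\w_k|\ge d_A$, and the path from $j$ to $k$ uses only edges of clusters $B\subseteq A$. Let $h(A)$ be the height of $A$ in the hierarchy, singletons having height $0$. Let $O$ be the last cluster.

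Put $\theta_A=s_{h(A)}/d_A$ if $d_A\ge2s_{h(A)}$, and $\theta_A=1$ otherwise. We make one exception. If $C\ge3$ and $h(O)=C-1$, then $O$ is the union of a singleton and a cluster $O'$ of height $C-2$, and we replace $\theta_O$ by $\min(\theta_O,\theta_{O'})$. Now let
\[
\mu_A=\max_{B\supseteq A}\theta_B,
\]
and obtain $\W'$ by multiplying the edge vector of each $A$ by $\mu_A$. Each $\mu_A$ is either $1$ or at most $1/2$, and
\begin{equation}\label{eq:edge}
\mu_Ad_A\le\theta_Bd_B\le2s_{h(B)}\qquad\text{whenever $B\supseteq A$ and }\theta_B=\mu_A.
\end{equation}

We check the sizes first. By \eqref{eq:edge}, $\norm{\W'}\le2Cs_{h(O)}$. This gives the bound on $\norm{\W'}$, and also the bound on $\rho(\W')$ if $h(O)\le C-2$. For $C=2$ we have $\rho=0$. In the exceptional case $\theta_O\le\theta_{O'}$, so for $A\subseteq O'$ we may take $B\subseteq O'$ in \eqref{eq:edge}, and again $\rho(\W')\le2Cs_{C-2}$. If $\mu_A>\mu_O$ then $B\ne O$ in \eqref{eq:edge}, so $\norm{\W'-\mu_O\W}\le2Cs_{C-2}$. Since $\mu_O=1$ implies $\W'=\W$, the last assertion follows.

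We turn to the loss. Let $z_{jk}=(\w_k-\w_j)\cdot\x$, and define $z'_{jk}$ in the same way from $\W'$. As $\sum_ke^{z_{jk}}\ge1$,
\[
\ell_{\W'}(\x,j)-\ell_\W(\x,j)\le\sum_k\psi(z'_{jk})1\{z'_{jk}>z_{jk}\}.
\]
It suffices to bound the mean of each term by $K\eta$. Let $A$ be the smallest cluster containing $j\ne k$. If $\mu_A=1$, then $z'_{jk}=z_{jk}$ and the term vanishes. Otherwise write $\w'_k-\w'_j=\vec v+\vec u$ with $\vec v=\mu_A(\w_k-\w_j)$. Only edges with $\mu_B>\mu_A$ contribute to $\vec u$. Hence, by \eqref{eq:edge},
\[
|\vec v|\ge\mu_Ad_A\ge s_h,\qquad|\vec u|\le2Cs_{h-1}.
\]
Here $h=h(A)$, unless $A=O$ and $\theta_O$ was lowered. In that case $\mu_O=\mu_{O'}=s_{C-2}/d_{O'}$, and both inequalities hold with $h=C-2$.

Since $\mu_A\le1/2$, the inequality $z'_{jk}>z_{jk}$ forces $\vec v\cdot\x\le|\vec u\cdot\x|$, and then $z'_{jk}\le3|\vec u\cdot\x|-|\vec v\cdot\x|$. By Lemma~\ref{lem:integral} (appendix), the mean of the term is at most $Ks_{h-1}^2/s_h=K\eta$.
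\end{proof}

\begin{corollary}\label{cor:bias}
Whatever the law of the labels, there is a $\W^\circ$ with $\cE(\W^\circ)+J(\W^\circ)\le K\eta$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:shrink} to any $\W$ with $\cE(\W)\le\eta$.
\end{proof}

We take $K_0$ large enough that $\W^\circ\in\mathcal B$.

\section{Risk bounds when the model is correct}\label{sec:correct}

In this section the model is correct. Write $\ell_*=\ell_{\W_*}$ and $h_\W=\ell_\W-\ell_*$. Then $P(\ell_*\ge u\mid\x)\le Ce^{-u}$, so $\ell_*$ has scale $1$. Since $\E e^{-h_\W}=1$,
\[
\cE(\W)=\E h_\W=\E\varphi(h_\W),\qquad\text{where }\varphi(h)=h+e^{-h}-1\ge0.
\]
We have $h/e\le\varphi(h)\le h$ for $h\ge1$. Also $h^2\le KB\varphi(h)$ whenever $B\ge1$ and $h\le B$.

In general $h_\W$ has scale $1+\norm\W$. The next lemma shows that if one boundary is much steeper than the others, and is rarely violated, then its steepness does not enter the scale.

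\begin{lemma}\label{lem:key}
Let $M\ge1$, $\rho(\W)\le M$ and $\norm\W\,P(h_\W>M)\le M$. Then $h_\W$ has scale $M$.
\end{lemma}

\begin{proof}
It suffices to treat $\ell_\W$, and we may assume that $\norm\W/M$ exceeds a large constant. Choose $i$ with $\norm\W_i\le M$ and any $j\ne i$. Write $\w_i-\w_j=r\vec a$ with $|\vec a|=1$, so that $\norm\W/2\le r\le\norm\W$. Then $\omega=M/r$ is small. By \eqref{eq:zeta} it is enough to show that $\zeta_{\vec a}$ has scale $\omega$.

If $\zeta_{\vec a}>0$ and $h_\W\le M$, then \eqref{eq:zeta} gives $r|\vec a\cdot\x|\le\ell_*+KM+S_{\W,i}$. The event $r|\vec a\cdot\x|\le2\ell_*$ has probability at most $C\,\E e^{-r|\vec a\cdot\x|/2}\le K/r$. The event $r|\vec a\cdot\x|\le2KM+2S_{\W,i}$ has probability at most $K\omega$ by Lemma~\ref{lem:integral}. Since also $P(h_\W>M)\le\omega$, we obtain $P(\zeta_{\vec a}>0)\le K\omega$.

This constrains the true weights. For $k\ne i$ let $\vec v_k=\w_{*i}-\w_{*k}$. Then $P(y\ne i\mid\x)\ge1/(1+e^{\vec v_k\cdot\x})$, so
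\[
P(\vec a\cdot\x>0,\ \vec v_k\cdot\x\le1)\le4P(\zeta_{\vec a}>0)\le K\omega.
\]
In particular $\vec v_k\ne0$. In a plane containing $\vec a$ and $\vec v_k$, the event on the left contains a wedge whose opening is the angle between these vectors. By the lower bound in \eqref{eq:design}, this angle is at most $K\omega$. The angle being acute, the event also contains half of the strip $0<\vec v_k\cdot\x\le1$, and that half has probability at least $c\min(1,1/|\vec v_k|)$. Thus, with $\vec b_k=\vec v_k/|\vec v_k|$,
\[
|\vec a-\vec b_k|\le K\omega,\qquad|\vec v_k|\ge c/\omega\qquad(k\ne i).
\]
Finally, $\zeta_{\vec v_k}\le\ell_*$ holds for $k=y$ if $y\ne i$, and for every $k\neq i$ if $y=i$. Therefore
\[
\zeta_{\vec a}\le K\omega\ell_*+\max_{k\ne i}|(\vec a-\vec b_k)\cdot\x|,
\]
and the right side has scale $\omega$.
\end{proof}

\begin{theorem}[Correct model]\label{thm:correct}
Assume that the model is correct and $N\varepsilon\ge(D+\tau)\lambda^2$. With probability at least $1-4e^{-\tau}$, every two-level estimate satisfies
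\[
\cE(\hW)\le K\Phi,\qquad\text{where }\Phi=\varepsilon+\inf_\W\big\{\cE(\W)+\varepsilon\rho(\W)+\varepsilon^2\norm\W\big\}.
\]
In particular $\cE(\hW)\le K\varepsilon^{2^{2-C}}$, whatever the value of $\W_*$.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:bias} gives $\Phi\le K\eta$, so only the first claim needs proof. Put $M=\Phi/\varepsilon\ge1$ and $B=M\lambda\ge2$.

Choose $\vec U$ with $\cE(\vec U)+J(\vec U)\le\Phi$. Then $\rho(\vec U)\le M$, $\norm{\vec U}\le M/\varepsilon$ and $P(h_{\vec U}>M)\le\Phi/\varphi(M)\le e\varepsilon$. By Lemma~\ref{lem:key}, applied with $eM$, the variable $h_{\vec U}$ has scale $M$. Truncating at $KB$ by \eqref{eq:trunc}, we get $\E h_{\vec U}^2\le KB\Phi$. Lemma~\ref{lem:bernstein} (appendix) with $u=\tau$ now gives $P_Nh_{\vec U}\le K\Phi$ with probability at least $1-2e^{-\tau}$. Together with \eqref{eq:basic}, this shows that the point $\vec V\in\mathcal N$ nearest to $\hW$ satisfies
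\begin{equation}\label{eq:V}
P_Nh_{\vec V}+cJ(\vec V)\le K\Phi.
\end{equation}

Next we bound $P_Nh_\W$ from below. For fixed $\W$, apply Markov's inequality to $\exp(-NP_Nh_\W/B)$. With probability at least $1-e^{-u}$,
\[
P_Nh_\W+\frac{Bu}N\ge-B\log\E e^{-h_\W/B}\ge B\,\E\big(1-e^{-h_\W/B}\big)=\E\varphi_B(h_\W),
\]
where $\varphi_B(h)=B(1-e^{-h/B})+e^{-h}-1$. The derivative $\varphi_B'(h)=e^{-h/B}-e^{-h}$ has the sign of $h$, and $|\varphi_B'(h)|\ge|\varphi'(h)|/(2e)$ for $h\le B$. Hence $\varphi_B(h)\ge\varphi(\min(h,B))/(2e)$. Take $u=\log|\mathcal N|+\tau$, for which $Bu/N\le K\Phi$, and use a union bound over $\mathcal N$. Then \eqref{eq:V} yields
\begin{equation}\label{eq:V2}
\E\varphi\big(\min(h_{\vec V},B)\big)+J(\vec V)\le K\Phi.
\end{equation}
Here and below $\vec V$ is held fixed in expectations.

It remains to remove the truncation. By \eqref{eq:V2}, $\rho(\vec V)\le KM$, $\norm{\vec V}\le KM/\varepsilon$ and $P(h_{\vec V}>M)\le K\varepsilon$. A second use of Lemma~\ref{lem:key} shows that $h_{\vec V}$ has scale $M$. By \eqref{eq:trunc} there is a constant $K_1$ such that the event $h_{\vec V}>K_1B$ contributes at most $KM\varepsilon=K\Phi$ to $\E\varphi(h_{\vec V})$. Outside this event, $\varphi(h_{\vec V})\le K\varphi(\min(h_{\vec V},B))$. Thus $\cE(\vec V)\le K\Phi$, and the same bound follows for $\hW$.
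\end{proof}

Taking $\W=\W_*$ in $\Phi$ shows that the same estimate has the rate $D/N$, up to logarithms, when the true weights are bounded.

\section{Risk bounds when the labels are arbitrary}\label{sec:arbitrary}

We now make no assumption on the labels, and take $C\ge3$. Put
\[
\alpha=\frac1{2^{C-2}-1},\qquad\alpha'=\frac\alpha{2+\alpha}=\frac1{2^{C-1}-1}.
\]
Lemma~\ref{lem:key} is no longer available, since a rare wrong label may lie far from every boundary. Instead we show that the largest losses are described by a family of functions whose size does not depend on $D$.

For each class $i$, fix a unit vector $\vec a=\vec a(i)$ that minimizes $\E\zeta_{\vec a}$. Let $\mathcal G$ consist of the functions $(p\zeta_{\vec a}-q)_+$, where $i$ is a class and $1\le p,q\le\varepsilon^{-3}$ are integers. Such a function has scale $p$, and $\log|\mathcal G|\le K\lambda$.

\begin{lemma}\label{lem:split}
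Let $\W\in\mathcal B$. Put $\cE=\cE(\W)$, $r=1+\norm\W$ and $m=1+\rho(\W)+\sqrt{r\cE}$. Then $\ell_\W=f+g$, where $f$ has scale $m\lambda$, the function $g\in\mathcal G$ has $p\le r$, and
\[
\E f^2\le K\lambda^2\big(m\cE+m^{1-\alpha}\big),\qquad\E g^2\le K\lambda\big(r\cE+r^{1-\alpha'}\big).
\]
\end{lemma}

\begin{proof}
Write $\rho=1+\rho(\W)$, and note that $\rho\le m\le Kr\le K/\varepsilon^2$. Let $i$ attain $\rho(\W)$, fix $j\ne i$, and put $\vec v=\w_i-\w_j$. Then $r\le\rho+|\vec v|$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:hinge}
\E\zeta_{\vec v}\le K(\cE+\rho^2/r).
\end{equation}
If $|\vec v|\le\rho$, this follows from $\E\zeta_{\vec v}\le K|\vec v|$. Otherwise $|\vec v|\ge r/2$. Obtain $\W'$ from $\W$ by replacing $\w_i$ with $\w_j+\vec v/2$. Let $z=\mp\vec v\cdot\x$, with the minus sign when $y=i$, so that $\zeta_{\vec v}=z_+$. Then
\[
\ell_\W-\ell_{\W'}=\psi(z+b)-\psi(z/2+b),\qquad b=\pm\log\sum_{k\ne i}e^{(\w_k-\w_j)\cdot\x},
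\]
and $|b|\le H:=S_{\W,i}+\log C$. This difference is at least $z/4$ if $z\ge2H$, at least $0$ if $0\le z<2H$, and at least $-\psi(H-|z|/2)$ if $z<0$. In every case it is at least $\zeta_{\vec v}/4-\psi(2H-|z|/2)$. Its mean is at most $\cE$, so Lemma~\ref{lem:integral} gives \eqref{eq:hinge}.

\emph{Step 2.} Let $\vec b$ be a unit vector making an angle $\theta$ with $\vec a$. On the wedge $\vec a\cdot\x>0>\vec b\cdot\x$ we have $\zeta_{\vec a}+\zeta_{\vec b}\ge\min(|\vec a\cdot\x|,|\vec b\cdot\x|)$, whatever the label. Integrating over the middle third of the wedge and using \eqref{eq:design}, we find $c\theta^2\le\E\zeta_{\vec a}+\E\zeta_{\vec b}\le2\E\zeta_{\vec b}$. By homogeneity and \eqref{eq:hinge},
\[
\big|\vec v-|\vec v|\vec a\big|^2\le K|\vec v|\,\E\zeta_{\vec v}\le Km^2.
\]
Let $p=\lfloor|\vec v|\rfloor+1\le r$. By \eqref{eq:zeta}, the variable $\xi=\ell_\W-p\zeta_{\vec a}$ has scale $m$.

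\emph{Step 3.} Let $G(s)=\E(\ell_\W-K_1\lambda s)_+$ for a large constant $K_1$. From \eqref{eq:trunc}, \eqref{eq:zeta} and \eqref{eq:hinge},
\begin{equation}\label{eq:G1}
G(s)\le K(\cE+\rho^2/r)\qquad(s\ge\rho).
\end{equation}
We claim that also
\begin{equation}\label{eq:G2}
G(s)\le K(\cE+s^{-\alpha})\qquad(1\le s\le m).
\end{equation}
First let $1\le s\le c_1\rho$, with $c_1$ a small constant. Apply Lemma~\ref{lem:shrink} with its parameter chosen so that its $\eta/\varepsilon$ equals $s$, and hence its $\eta$ equals $s^{-\alpha}$. The resulting $\W'$ has $1+\rho(\W')\le Ks<\rho$, so $\W'\ne\W$. By convexity of the loss,
\[
\ell_{\W'}\le\ell_{\mu\W}+S_{\W'-\mu\W}\le\tfrac12\ell_\W+\log C+S_{\W'-\mu\W},
\]
and the last two terms have scale $s$. Therefore, by \eqref{eq:trunc},
\[
\tfrac12G(s)-Ks\varepsilon^4\le\E(\ell_\W-\ell_{\W'})_+=R(\W)-R(\W')+\E(\ell_{\W'}-\ell_\W)_+\le\cE+Ks^{-\alpha}.
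\]
As $s\varepsilon^4\le K/s$ and $\alpha\le1$, this proves \eqref{eq:G2} for $s\le c_1\rho$. Monotonicity of $G$ extends it to $s\le2\rho$; if $c_1\rho<1$, use $G(s)\le R(\W)\le\cE+\log C$ instead. If $2\rho<s\le m$, then $\rho^2/r<\cE$ and \eqref{eq:G1} applies.

\emph{Step 4.} Let $q=\lceil K_2m\lambda\rceil$, where $K_2\ge2K_1$ is so large that $P(|\xi|>q/2)\le\varepsilon^{20}$. Put
\[
g=(p\zeta_{\vec a}-q)_+\in\mathcal G,\qquad f=\ell_\W-g=\xi+\min(p\zeta_{\vec a},q).
\]
Then $f$ has scale $m\lambda$. When $|\xi|\le q/2$ we have $g\le(\ell_\W-q/2)_+$ and $0\le f\le\min(\ell_\W,2q)$. Using \eqref{eq:trunc} on the remaining event, and then \eqref{eq:G2},
\[
\E f^2\le1+2\int_0^{2q}\E(\ell_\W-u)_+\,du\le K\lambda\Big(1+\cE+\int_1^mG(s)\,ds+mG(m)\Big)\le K\lambda^2\big(m\cE+m^{1-\alpha}\big).
\]
In the same way, truncating $g$ at $K\lambda r$ gives $\E g^2\le1+K\lambda rG(m)$. By \eqref{eq:G1} and \eqref{eq:G2},
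\[
G(m)\le K\cE+K\min(m^{-\alpha},m^2/r)\le K(\cE+r^{-\alpha'}),
\]
which completes the proof.
\end{proof}

\begin{theorem}[Arbitrary labels]\label{thm:arbitrary}
Let $C\ge3$. Let $\hW$ be a two-level estimate and $\delta=\varepsilon$, or a uniform estimate and $\delta=\varepsilon^2$. If $N\delta\ge(D+\tau)\lambda^4$ and $N\varepsilon^2\ge\tau\lambda^4$, then with probability at least $1-5e^{-\tau}$,
\[
\cE(\hW)\le K\varepsilon^{2^{2-C}}.
\]
\end{theorem}

\begin{proof}
The weighted inequality of arithmetic and geometric means gives
\[
\sqrt{\delta m^{1-\alpha}}\le\delta m+\delta^{\alpha/(1+\alpha)}\le\delta m+\eta,\qquad\sqrt{\varepsilon^2r^{1-\alpha'}}\le\varepsilon^2r+\eta.
\]
Apply Lemma~\ref{lem:bernstein} to the function $f$ of every $\W\in\mathcal N$, with $u=\log|\mathcal N|+\tau\le KN\delta/\lambda^3$. Apply it also to every $g\in\mathcal G$, with $u=\log|\mathcal G|+\tau\le KN\varepsilon^2/\lambda^3$. By Lemma~\ref{lem:split}, with probability at least $1-4e^{-\tau}$, all $\W\in\mathcal N$ satisfy
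\[
|P_Nf-\E f|\le K\lambda^{-1/2}(\cE+\delta m+\eta),\qquad|P_Ng-\E g|\le K\lambda^{-1}(\cE+\varepsilon^2r+\eta).
\]
Since $\delta\le\varepsilon$, we have $\delta m\le\delta+\delta\rho(\W)+\varepsilon^2r+\cE$. Adding the two bounds and passing from $\mathcal N$ to $\mathcal B$,
\[
|P_N\ell_\W-R(\W)|\le K\lambda^{-1/2}\big(\cE(\W)+J(\W)\big)+K\eta\qquad(\W\in\mathcal B).
\]
Insert this in \eqref{eq:basic}, taking for $\W$ the matrix $\W^\circ$ of Corollary~\ref{cor:bias}. We get
\[
\cE(\hW)+cJ(\hW)\le K\lambda^{-1/2}\big(\cE(\hW)+J(\hW)\big)+K\eta.
\]
For $\varepsilon_0$ small enough, the first term on the right is absorbed by the left side.
\end{proof}

\section{Computation by gradient descent}\label{sec:gd}

Because Definition~\ref{def:estimates} tolerates an error in the minimum value, no lower bound on the Hessian is needed to compute the estimates.

\begin{corollary}
Suppose the samples span $\mathbb R^D$, and change coordinates so that $P_N\x\x^\intercal=\vec I$. For each $0\le i\le C$, the iteration $\W_{k+1}=\W_k-2\nabla L(\W_k;\vec T_i)$ with $\W_0=0$ minimizes $L(\cdot\,;\vec T_i)$ to within $\varepsilon$ after $KN\varepsilon^{-5}$ steps.
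\end{corollary}

\begin{proof}
The iterates stay in $Z$. Let $\vec U\in Z$ be the exact minimum. All targets are at least $\varepsilon^2/C$, so $(\varepsilon^2/C)P_NS_{\vec U}\le L(\vec U;\vec T_i)\le\log C$. Hence
\[
\norm{\vec U}_F^2=P_N|\vec U\x|^2\le CN(P_NS_{\vec U})^2\le KN\varepsilon^{-4}.
\]
The Hessian of $L$ is at most $\frac12\vec I$. For a convex function with $\Lambda$-Lipschitz gradient, $k$ steps of size $1/\Lambda$ from the origin leave an error of at most $\Lambda\norm{\vec U}_F^2/(2k)$ \citep[Theorem 3.1]{beckteboulle}.
\end{proof}

\section{Bounds on the minimax risk}\label{sec:lower}

In this section $\x$ is standard Gaussian and $N\ge D\ge C$. An \emph{estimator} is any measurable, possibly randomized, map from the sample to a matrix $\hW$.

Given orthonormal vectors $\vec a_1,\dots,\vec a_{C-1}$, let $y$ be the first $k$ with $\vec a_k\cdot\x>0$, and let $y=C$ if there is none. We call this a \emph{list law}, and denote its risk by $R_0$. A good fit to a list law must reveal $\vec a_1$ very precisely.

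\begin{lemma}\label{lem:list}
Every $\W$ satisfies $R_0(\W)\ge c(1+\norm\W)^{-1/(2^{C-1}-1)}$. Suppose that $R_0(\W)\le c_0$, for a small constant $c_0$, and let $\vec v$ be a longest vector among the $\w_1-\w_j$. Then $\vec a_1$ is within $KR_0(\W)^{1/\beta}$ of one of $\pm\vec v/|\vec v|$.
\end{lemma}

\begin{proof}
Write $x_k=\vec a_k\cdot\x$ and $b=R_0(\W)>0$. Fix $k<j$, put $\vec v=\w_k-\w_j$, and let $\vec v^\perp$ be its component orthogonal to $\vec a_k$. Let $F$ be the event that $x_l<0$ for all $l<j$ other than $k$, and that $x_j>0$ if $j<C$. On $F$ the label is $k$ or $j$ according to the sign of $x_k$, so
\[
\ell_\W\ge\psi\big(-\operatorname{sign}(x_k)\,\vec v^\perp\cdot\x-|\vec v||x_k|\big).
\]
Since $P(F)\ge2^{-C}$, the event $F\cap\{|\vec v^\perp\cdot\x|\ge2c_1|\vec v^\perp|\}$ has probability at least $2^{-C-1}$ for a small $c_1$. The variable $x_k$ is independent of $F$ and $\vec v^\perp\cdot\x$ jointly. With conditional probability at least $c(1+|\vec v^\perp|)/(1+|\vec v|)$, it satisfies $x_k\,\vec v^\perp\cdot\x\le0$ and $|\vec v||x_k|\le c_1(1+|\vec v^\perp|)$. The loss is then at least $c(1+|\vec v^\perp|)$. Thus
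\begin{equation}\label{eq:pair}
(1+|\vec v^\perp|)^2\le Kb\,(1+|\vec v|).
\end{equation}

We may assume $b\le c_0$, as otherwise the first claim is trivial. Put $r_k=1+\max_{j>k}|\w_k-\w_j|$. By \eqref{eq:pair}, $r_{C-1}\ge c/b$. Let $k\le C-2$, and let $j$ attain $r_{k+1}$. Since $b$ is small, \eqref{eq:pair} gives $|\vec a_{k+1}\cdot(\w_{k+1}-\w_j)|\ge r_{k+1}/2$. So one of $\w_k-\w_j$ and $\w_k-\w_{k+1}$ has a component of size at least $r_{k+1}/4$ along $\vec a_{k+1}$, which is orthogonal to $\vec a_k$. Applying \eqref{eq:pair} to that vector gives $r_k\ge c\,r_{k+1}^2/b$.

By induction $r_1\ge c\,b^{1-2^{C-1}}$, which is the first claim. For the vector attaining $r_1$, \eqref{eq:pair} gives $|\vec v^\perp|/|\vec v|\le K\sqrt{b/r_1}\le Kb^{2^{C-2}}$, which is the second.
\end{proof}

A list law is not a logistic model, but it is a limit of such models.

\begin{lemma}\label{lem:limit}
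Suppose that, under a list law, an estimator has $R_0(\hW)>b$ with probability at least $3/4$. Then under some correct model it has $\cE(\hW)>b$ with probability at least $1/2$. Moreover, for every $0<\varepsilon\le1$ there is a $\W^\circ$ with $R_0(\W^\circ)\le K\eta$ and $\norm{\W^\circ}\le K\eta/\varepsilon^2$.
\end{lemma}

\begin{proof}
Let $\W_s$ have rows $s^{C-k}\vec a_k$ for $k<C$ and last row $0$, and let $R_s$ be the risk under the correct model with these weights. As $s\to\infty$, the probability that this model gives to the list label tends to $1$ for almost every $\x$. Hence the law of the sample converges in total variation. By dominated convergence, $R_s\to R_0$ uniformly on bounded sets, and $\inf R_s=R_s(\W_s)\to0$. Thus $R_s(\W)-\inf R_s\to R_0(\W)$ for every $\W$, and the first claim follows from Fatou's lemma. For the second, apply Lemma~\ref{lem:shrink} to $\W_s$ and take $s$ large.
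\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
For every estimator:
\begin{enumerate}
\item there is a correct model under which $\cE(\hW)>c(D/N)^{\beta}$ with probability at least $1/2$;
\item there is a law of the labels under which $\cE(\hW)>cN^{-\beta/2}$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, fix $\vec a_2,\dots,\vec a_{C-1}$ and draw $\vec a_1$ uniformly from the unit sphere of their orthogonal complement. This sphere has dimension $d=D-C+1\ge D/C$. Condition on the features and on the randomization of the estimator. The labels are determined by the signs of the numbers $\vec a_1\cdot\x^{(n)}$, and there are at most $2\sum_{k\le d}\binom{N-1}k\le2(eN/d)^d$ sign patterns \citep{cover}. So $\hW$ takes at most this many values, apart from a null set of $\vec a_1$.

Let $\theta=d/(16eN)$ and $b=c(D/N)^\beta$ with $c$ small. By Lemma~\ref{lem:list}, a given $\W$ has $R_0(\W)\le b$ only if $\vec a_1$ lies within $\theta$ of one of two points determined by $\W$. These $\vec a_1$ are covered by two spherical caps of radius $2\theta$, each of measure at most $(2\theta)^d/2$. Therefore
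\[
P\big(R_0(\hW)\le b\big)\le2(2eN\theta/d)^d\le1/4.
\]
The same bound then holds for some fixed $\vec a_1$, and Lemma~\ref{lem:limit} applies.

For the second claim, fix a list law, and with probability $\gamma\le1/2$ replace the label by a uniformly random class. The risk becomes
\[
R^\gamma(\W)=(1-\gamma)R_0(\W)+\gamma\,\Omega(\W),
\]
where $\Omega(\W)=\frac1C\sum_j\E\ell_\W(\x,j)$ lies between $c(1+\norm\W)$ and $K(1+\norm\W)$. Lemma~\ref{lem:list}, and Lemma~\ref{lem:limit} with $\varepsilon=\sqrt\gamma$, give $\inf R_0=0$ and
\[
c\gamma^{\beta/2}\le\inf R^\gamma\le K\gamma^{\beta/2}.
\]
Let $\cE^\gamma=R^\gamma-\inf R^\gamma$. For $0<\theta<1$ and every $\W$,
\[
(1-\theta)\cE^0(\W)+\theta\cE^\gamma(\W)=R^{\theta\gamma}(\W)-\theta\inf R^\gamma\ge\big(c\theta^{\beta/2}-K\theta\big)\gamma^{\beta/2}.
\]
As $\beta/2<1$, a small constant $\theta$ makes the bracket positive. So every $\W$ has excess risk above $c\gamma^{\beta/2}$ under at least one of the two laws. Take $\gamma=1/(2N)$. The two laws of the sample are then within $1/2$ in total variation, so the two probabilities of exceeding $c\gamma^{\beta/2}$ add up to at least $1/2$.
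\end{proof}

The same lemmas give the price of smoothing too much. With $C=2$ and $\varepsilon^2=D/N$, the following bound is $c\sqrt{D/N}$.

\begin{corollary}
If $N\ge KD$, then under some correct model a uniform estimate has $\cE(\hW)>c\varepsilon^\beta$ with probability at least $1/2$.
\end{corollary}

\begin{proof}
Under a list law, the matrix $\W^\circ$ of Lemma~\ref{lem:limit} has $\E L(\W^\circ;\vec T_0)\le K\eta$. By Markov's inequality and \eqref{eq:apriori}, with probability at least $3/4$ we have $c\varepsilon^2\norm\hW\le L(\hW;\vec T_0)\le K\eta$. Then $R_0(\hW)>c\eta$ by Lemma~\ref{lem:list}, and Lemma~\ref{lem:limit} applies.
\end{proof}

We now collect the bounds. For a class of laws, let the \emph{minimax risk} be the infimum of those $b$ for which some estimator has $P(\cE(\hW)>b)\le1/5$ under every law in the class. Denote it by $\mathcal M_{\rm correct}$ for the correct models, and by $\mathcal M_{\rm all}$ for all laws of the labels.

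\begin{theorem}[Minimax rates]\label{thm:minimax}
Let $\x$ be standard Gaussian, $D\ge C$ and $N\ge KD$. For $C\ge2$,
\[
c\Big(\frac DN\Big)^{2^{2-C}}\le\mathcal M_{\rm correct}\le K\Big(\frac DN\log^2\frac ND\Big)^{2^{2-C}}.
\]
For $C\ge3$,
\[
c\Big(\frac DN+\frac1{\sqrt N}\Big)^{2^{2-C}}\le\mathcal M_{\rm all}\le K\Big(\Big(\frac DN+\frac1{\sqrt N}\Big)\log^4\frac ND\Big)^{2^{2-C}}.
\]
Both upper bounds are attained by two-level estimates, and hold for all features satisfying \eqref{eq:design}.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds take $\tau=4$. Use Theorem~\ref{thm:correct} with $\varepsilon=3(D/N)\log^2(N/D)$, and Theorem~\ref{thm:arbitrary} with $\varepsilon=3(D/N+N^{-1/2})\log^4(N/D)$. In both cases $\varepsilon\le\varepsilon_0$ and $\lambda\le\log(N/D)$, so the hypotheses hold.
\end{proof}

\section*{Appendix: some technical lemmas}

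\begin{lemma}\label{lem:integral}
For vectors $\vec v\ne0$ and $\vec u$, and for $b\ge0$,
\[
\E\psi\big(b+|\vec u\cdot\x|-|\vec v\cdot\x|\big)\le\frac{K(1+b+|\vec u|)^2}{|\vec v|},\qquad
P\big(|\vec v\cdot\x|\le b+|\vec u\cdot\x|\big)\le\frac{K(b+|\vec u|)}{|\vec v|}.
\]
\end{lemma}

\begin{proof}
The mean is at most $K(1+b+|\vec u|)$, which suffices if $|\vec v|\le2|\vec u|$. Otherwise take orthonormal coordinates $x_1,x_2$ in a plane containing $\vec v$ and $\vec u$, with $\vec v\cdot\x=|\vec v|x_1$. The argument of $\psi$ is at most $b+|\vec u||x_2|-|\vec v||x_1|/2$, and the density is at most $\kappa e^{-|x_2|/\kappa}$. Integrate first in $x_1$, using $\int\psi(H-|z|)\,dz\le K(1+H)^2$ for $H\ge0$. This proves the first bound.

The second bound is trivial if $b+|\vec u|=0$. Otherwise rescale so that $b+|\vec u|=1$, and note that the integrand of the first bound is at least $\log2$ on the event in question.
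\end{proof}

\begin{lemma}\label{lem:bernstein}
Let $\xi=\xi(\x,y)$ have scale $M$, and let $u>0$. With probability at least $1-2e^{-u}$,
\[
|P_N\xi-\E\xi|\le K\sqrt{(\E\xi^2+\varepsilon^8M^2)\,u/N}+KM\lambda u/N.
\]
\end{lemma}

\begin{proof}
Bernstein's inequality \citep[Theorem 2.10]{blm} bounds the deviation by $\sqrt{2vu/N}+bu/N$ with this probability, provided $\E|\xi|^k\le k!\,vb^{k-2}/2$ for all $k\ge2$. Split the moment at $|\xi|=KM\lambda$ and use the Cauchy--Schwarz inequality on the upper part. This gives
\[
\E|\xi|^k\le(KM\lambda)^{k-2}\E\xi^2+k!\,(KM)^k\varepsilon^{10}.
\]
So we may take $v=K(\E\xi^2+\varepsilon^8M^2)$ and $b=KM\lambda$.
\end{proof}

\begin{lemma}\label{lem:basic}
If $N\ge K(D+\tau)$, then \eqref{eq:apriori} and \eqref{eq:basic} hold with probability at least $1-e^{-\tau}$, whatever the labels.
\end{lemma}

\begin{proof}
By \eqref{eq:design} there are constants $c_1,c_2>0$ with $P(\vec v\cdot\x\ge c_1)\ge2c_1$ and $P(|\vec v\cdot\x|\le c_2)\le c_1/8$ for all unit vectors $\vec v$. With probability at least $1-e^{-\tau}/2$, the frequencies of all half-spaces are within $K\sqrt{(D+\tau)/N}$ of their probabilities, by the Vapnik--Chervonenkis inequality \citep[Chapter 13]{blm}. Bernstein's inequality on a $\frac12$-net of the sphere bounds the seminorm $P_N|\vec v\cdot\x|$ with the same probability. So we may assume that all unit vectors satisfy
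\[
P_N\{\vec v\cdot\x\ge c_1\}\ge c_1,\qquad P_N\{|\vec v\cdot\x|\le c_2\}\le c_1/4,\qquad P_N|\vec v\cdot\x|\le K.
\]
This gives the first part of \eqref{eq:apriori}, and $P_NS_{\W,i}\le K\norm\W_i$. It also gives
\begin{equation}\label{eq:spared}
P_N\ell_\W+P_N\big[1\{y\ne i\}S_{\W,i}\big]\ge c\norm\W_i.
\end{equation}
Indeed, if at least $c_1N/2$ labels differ from $i$, the second term is at least $c_1c_2\norm\W_i/4$. Otherwise, for each $k$, at least $c_1N/2$ samples have $y=i$ and $\ell_\W\ge(\w_k-\w_i)\cdot\x\ge c_1|\w_k-\w_i|$. The first term is then at least $c\norm\W$.

Let $\vec z=\W\x$. Let $\bar z$ be the mean of its entries, and $\bar z_{(i)}$ the mean of those other than the $i$th. For $i\ge1$,
\[
L(\W;\vec T_i)=P_N\big[\ell_\W+\varepsilon1\{y\ne i\}(z_y-\bar z_{(i)})+\varepsilon^2(z_y-\bar z)\big].
\]
Here $S_\W/C-\ell_\W\le z_y-\bar z\le S_\W$. For $y\ne i$ the same holds with $\bar z_{(i)}$ and $S_{\W,i}$. Together with \eqref{eq:spared}, this yields
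\[
(1-3\varepsilon)P_N\ell_\W+cJ(\W)\le\min_{i\ge1}L(\W;\vec T_i)\le P_N\ell_\W+KJ(\W)
\]
with $\delta=\varepsilon$. Omitting the middle term of $L$ gives the same bounds for $L(\W;\vec T_0)$ with $\delta=\varepsilon^2$.

Either objective equals $\log C$ at $\W=0$. Hence $P_N\ell_{\hW}\le K$ and $\norm\hW\le K_0/\varepsilon^2$. Comparing the objective at $\hW$ and at $\W$ now gives \eqref{eq:basic}.
\end{proof}

\end{document}
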